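\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\crit}{\boldsymbol{\lambda}}
\newcommand{\JJ}{\mathcal{J}}

\title{Biased Learning Without a Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal experimentation can lead a Bayesian decision maker to give up the best
option and to overestimate its dangers. We ask what remains of such biases when
no prior is assumed and a strategy is only required to be undominated.
We consider one safe option, $K$ risky options with binary outcomes, and
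geometric discounting. When the discount factor exceeds an explicit threshold,
we prove that every undominated strategy has an environment in which, with
positive probability, the frequency of best choices tends to zero. In particular,
every no-regret learning algorithm is then dominated. For $K=2$, some undominated
strategy escapes this fate below the threshold, and also when the safe option is
removed. For $K=1$ and any discount factor, we determine all undominated
strategies. They obey a stay-with-a-winner rule and, the two constant strategies
aside, the frequency of bad outcomes that they observe is too high on average in
every nondeterministic environment.
\end{abstract}

\section{Introduction}

A forager who has twice been sick after eating some berries may never taste them
again, and so never find out that they are usually harmless. An unduly good
impression gets corrected by further experience, whereas an unduly bad one puts
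an end to experience. This asymmetry is known as the hot stove
effect~\cite{DM}. Is it a defect, or a feature that natural selection would
retain, as has been argued for other biases~\cite{HN}?

De Lara~\cite{DL} supports the second answer. He studies a decision maker (DM)
who chooses repeatedly between a safe and a risky option, and who maximizes
expected discounted payoff under a prior. This DM goes on after a good outcome
(``euphorism'') and never comes back after giving up (status quo). Moreover, a DM
who gives up by mistake overestimates the probability of the bad outcome. The
last result refines the Incomplete Learning Theorem of
economics~\cite{Ro,EK,ABHJ,BL}, by which a Bayesian who discounts the future can
settle on an inferior option. As an explanation of biases, the argument leaves
two questions open.
\begin{itemize}
\item \emph{Are the biases due to the prior?}
Selection compares strategies by their payoffs. It does not require them to be
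derived from beliefs.
\item \emph{Are the biases necessary?}
Since Robbins~\cite{Rob}, we know strategies that find the best option in every
environment, and their regret can be made logarithmic~\cite{LR,ACF}. It is
natural to think that they pay for their accuracy in some environments and are
repaid in others, so that they are just another compromise.
\end{itemize}

In this paper, we replace Bayesian optimality by a minimal requirement. A strategy
is \emph{undominated} if no other strategy earns at least as much in every
environment and more in one. Our main result, Theorem~\ref{th:main}, concerns a
safe option and any number of risky options with binary outcomes. It says that,
when the DM is patient enough, every undominated strategy can be \emph{trapped}:
in some environment, with positive probability, the frequency of best choices
tends to zero. More precisely, a strategy that is never trapped has a single rival
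which earns strictly more in every environment, apart from degenerate ones where
it earns at least as much. Thus, accurate learning is not a compromise, and every
no-regret algorithm can be improved in all environments at once. With one risky
option, as in~\cite{DL}, we go further and describe all undominated strategies
(Theorem~\ref{th:one}).

To our knowledge, these two theorems are new. The results
in~\cite{Ro,EK,ABHJ,BL,DL} are about strategies that are optimal for a prior. So
is the recent work of Fudenberg and He~\cite{FH}, who bound the loss of such
strategies uniformly over environments. Undominated (admissible) bandit strategies
were studied by Fabius and van Zwet~\cite{FZ} for a finite horizon, where long run
behavior does not arise. One might hope to deduce Theorem~\ref{th:main} from the
Bayesian case by Wald's complete class theorem~\cite{Wa}. But that theorem is
empty here, since \emph{every} strategy is optimal for the prior concentrated on
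the environment where all options are equally good. We resolve this degeneracy by
a second order expansion, which replaces the prior by a vector, a quadratic form
and a possibly infinite measure. Brown and Marden~\cite{BM} use a representation
of this type in hypothesis testing. The main work is then to show that none of
these generalized priors can justify a strategy that is never trapped.

We proceed as follows. In Sect.~\ref{sec:model}, we set up the model. In
Sect.~\ref{sec:results}, we state when biases are necessary and when they are not.
In Sect.~\ref{sec:discussion}, we discuss the interpretation and the robustness of
the results. The proofs are in Appendix~\ref{sec:proofs}.

\section{A model of repeated decision-making without a prior}
\label{sec:model}

We describe strategies and payoffs in~\S\ref{sec:strategies}, and define
domination and traps in~\S\ref{sec:domination}.

\subsection{Strategies and their payoffs}
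\label{sec:strategies}

\subsubsection*{Options and environments}

At each stage $t=0,1,\ldots$, the DM makes a decision $V_t\in\{0,1,\ldots,K\}$,
where $K\geq1$. Option~$0$ is safe: it pays a known amount $\lambda\in(0,1)$ and
reveals nothing. Option $k\geq1$ is risky: independently of the past, it yields a
good outcome (payoff~$1$) with probability~$p_k$, and a bad outcome (payoff~$0$)
otherwise. For $K=1$, this is the model of~\cite{DL} after an affine change of
payoffs, and $1-\lambda$ is the critical probability of that paper.

The unknown vector $p\in[0,1]^K$ is the \emph{environment}. We write
$\one=(1,\ldots,1)$ and call $\crit=\lambda\one$ the \emph{critical environment}.
We set $x=p-\crit$, that is, $x_k=p_k-\lambda$, and also $x_0=0$. An option is
\emph{best} if it maximizes $x_k$ over $k=0,\ldots,K$.

\subsubsection*{Strategies}

A history~$h$ lists past decisions and observed outcomes, and $|h|$ is its length.
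Its \emph{tally} consists of the numbers $a_k$ of good outcomes and $b_k$ of bad
outcomes of each risky option. Its likelihood is
\[
\ell_h(p)=\prod_{k=1}^K p_k^{a_k}(1-p_k)^{b_k}.
\]
A \emph{strategy}~$\sigma$ assigns to each history a probability distribution on
decisions. By Kuhn's theorem, this covers every use of private randomization. The
probability that $h$ occurs and is followed by the decision~$k$ is
$w(h,k)\ell_h(p)$, where $w(h,k)$ depends on~$\sigma$ but not on~$p$. We say that
$(h,k)$ is \emph{possible} if $w(h,k)>0$.

\subsubsection*{Intertemporal criterion}

We fix a discount factor $\rho\in(0,1)$. The \emph{payoff function} of~$\sigma$ is
its expected gain over the safe option,
\begin{equation}
J_\sigma(p)=\EE_p^\sigma\Big[\sum_{t\geq0}\rho^t x_{V_t}\Big]
=\sum_{k=0}^K x_kL_k(p),
\qquad
L_k(p)=\sum_{t\geq0}\rho^t\,\PP_p^\sigma(V_t=k).
\label{eq:J}
\end{equation}
We denote by $\JJ$ the set of all payoff functions. They all vanish at~$\crit$.
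For a possible pair $(h,k)$, we denote by $J_{h,k}\in\JJ$ the payoff function of
the strategy that starts with~$k$ and goes on as $\sigma$ does after $(h,k)$.

\begin{lemma}\label{le:basic}
The set $\JJ$ is convex, and bounded in $C^2([0,1]^K)$. If $(h,k)$ is possible
for~$\sigma$ and $f\in\JJ$, then
\begin{equation}
J_\sigma+\rho^{|h|}w(h,k)\,\ell_h\,(f-J_{h,k})\in\JJ .
\label{eq:switch}
\end{equation}
If $(h,0)$ is possible, then $J_{h,0}/\rho\in\JJ$.
\end{lemma}

\subsection{Domination and traps}
\label{sec:domination}

\begin{definition}
A strategy~$\sigma$ is \emph{dominated} if some strategy~$\sigma'$ satisfies
$J_{\sigma'}\geq J_\sigma$ on $[0,1]^K$ and $J_{\sigma'}\neq J_\sigma$. Otherwise,
it is \emph{undominated}.
\end{definition}

Payoff functions are continuous, so a strategy that is optimal for a prior with
full support is undominated. This applies to the beta priors of~\cite{DL}.

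\begin{definition}
Let $B_t$ be the number of stages before~$t$ at which a best option is chosen. The
DM is \emph{trapped} if $B_t/t\to0$. A strategy is \emph{trap-free} on a set of
environments if this event has probability zero in each of them.
\end{definition}

Being trap-free asks very little. It holds for every \emph{no-regret} strategy,
that is, one for which $\EE_p^\sigma[t-B_t]=o(t)$ in each environment. It also
holds for every strategy that gives each option a probability bounded away from
zero.

\section{Conditions under which biases are necessary}
\label{sec:results}

We treat any number of risky options in~\S\ref{sec:many} and a single one
in~\S\ref{sec:single}. In~\S\ref{sec:boundaries}, we show that the assumptions
matter. Table~\ref{tab:summary} collects the findings.

\subsection{Incomplete learning without a prior}
\label{sec:many}

We say that the DM is \emph{patient} if
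\begin{equation}
\frac{1+\rho+\cdots+\rho^{K-1}}{K}>\lambda .
\label{eq:patient}
\end{equation}
To interpret this, suppose that one risky option never fails and that the others
always do. Then~\eqref{eq:patient} says that searching for the former in random
order is better than playing safe. The condition always holds when $K=1$, and it
holds whenever $(K-1)(1-\rho)<2(1-\lambda)$.

The proof of the following theorem is in~\S\ref{proof:main}.

\begin{theorem}[Prior-free Incomplete Learning Theorem]\label{th:main}
Let $0\leq\alpha<\lambda<\beta\leq1$ and $\Theta=[\alpha,\beta]^K$. If $\beta=1$,
assume~\eqref{eq:patient}. Let $\sigma$ be trap-free on $[\alpha,1)^K$. Then there
is a strategy~$\sigma'$ such that $J_{\sigma'}\geq J_\sigma$ on~$\Theta$ and
\[
J_{\sigma'}(p)>J_\sigma(p)
\quad\text{for all } p\in\Theta \text{ such that } p\neq\crit
\text{ and } \max_k p_k<1 .
\]
\end{theorem}

The exception $p=\crit$ cannot be avoided, since all strategies are equivalent
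there. Taking $\alpha=0$ and $\beta=1$, we obtain the following statement.

\begin{corollary}\label{co:main}
Assume~\eqref{eq:patient}. For every undominated strategy, there is an environment
in which the DM is trapped with positive probability. In particular, every
no-regret strategy is dominated.
\end{corollary}

\subsection{The case of a single risky option}
\label{sec:single}

Let $K=1$. The DM \emph{avoids} (decision~$0$) or \emph{experiments}
(decision~$1$). A tally $(a,b)$ is \emph{better} than a tally $(a',b')$ if they are
distinct, $a\geq a'$ and $b\leq b'$.

\begin{definition}
A strategy is \emph{monotone} if there are no possible pairs $(h,0)$ and $(h',1)$
such that the tally of~$h$ is better than the tally of~$h'$.
\end{definition}

Monotonicity implies euphorism: an experiment with a good outcome is followed by
another experiment. It also implies a form of the status quo bias: once the DM has
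avoided at some tally, there is no experiment at any worse tally. The proof of the
next theorem is in~\S\ref{proof:one}.

\begin{theorem}\label{th:one}
Let $K=1$. For all $\rho,\lambda\in(0,1)$, a strategy is undominated if and only
if it is monotone. A strategy whose decision is a deterministic function of the
tally is undominated if and only if it displays euphorism.
\end{theorem}

That one can restrict attention to monotone rules is a classical theme in
testing~\cite{So,KR,BCS}, and staying with a winner is a classical property of
Bayesian strategies~\cite{BJK,Be}. Theorem~\ref{th:one} shows that, in the present
problem, nothing else is required.

We now turn to estimation. A DM who has no prior can estimate the probability
$1-p$ of the bad outcome by its observed frequency. Let $\tau\leq+\infty$ be the
total number of experiments. When $\tau=+\infty$, this frequency tends to $1-p$
almost surely. When $1\leq\tau<+\infty$, we denote its final value
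by~$\widehat q$.

\begin{corollary}[Prior-free Biased Learning Theorem]\label{co:bias}
Let $K=1$, and let $\sigma$ be an undominated strategy for which both avoiding and
experimenting are possible. Then, for every $p\in(0,1)$,
\[
\PP_p^\sigma(1\leq\tau<+\infty)>0
\qquad\text{and}\qquad
\EE_p^\sigma\big[\,\widehat q\mid 1\leq\tau<+\infty\big]>1-p .
\]
\end{corollary}

The overestimation result of~\cite{DL} is pathwise, concerns a posterior mean, and
requires the risky option to be best. The present one holds on average, concerns
the observed frequency, and covers every $p\in(0,1)$. That monotone stopping biases
a sample mean is known~\cite{SW,SRR}. What Theorem~\ref{th:one} adds is that an
undominated strategy cannot stop in any other way. We give a direct proof
in~\S\ref{proof:bias}.

\subsection{Boundaries of the phenomenon}
\label{sec:boundaries}

One might guess that traps are a price of impatience, or that they occur whatever
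the options are. Both guesses are wrong, as we prove in~\S\ref{proof:sharp}.

\begin{proposition}\label{pr:sharp}
Let $K=2$. If $(1+\rho)/2<\lambda$, there is an undominated strategy that is
trap-free on $[0,1]^2$. The same holds, for every $\rho\in(0,1)$, in the model
where the safe option is not available.
\end{proposition}

For two risky options, the threshold in~\eqref{eq:patient} is therefore the exact
one, the case of equality being left aside.

\begin{table}[htbp]
\centering\small
\begin{tabular}{|l|c|l|}
\hline\hline
Options & Discount factor & Undominated strategies\\
\hline\hline
one safe, one risky & any & exactly the monotone ones\\
\hline
one safe, $K$ risky & condition~\eqref{eq:patient} & each one can be trapped\\
\hline
one safe, two risky & $(1+\rho)/2<\lambda$ & some are trap-free\\
\hline
two risky, no safe & any & some are trap-free\\
\hline\hline
\end{tabular}
\caption{What follows from the absence of domination\label{tab:summary}}
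\end{table}

\section{Discussion}
\label{sec:discussion}

\subsection{Selection and implementation}

If payoffs measure fitness, Theorem~\ref{th:main} has a direct reading. For a
patient DM, a trap-free strategy has a rival whose mean fitness is higher for every
distribution of environments with a density. This rival does not depend on the
distribution. Hence, to predict that selection acts against accurate learners, we
need not know which environments were frequent in the past.

De Lara~\cite{DL} asks whether a brain could hold the map from tallies to decisions
that Bayesian optimality prescribes. Theorem~\ref{th:one} shows that the biases do
not depend on holding that particular map. Any euphoric map is undominated,
whatever the payoffs and the discount factor. The rule ``give up at the second bad
outcome'' is an example.

This rule also shows that undominated strategies go beyond the usual Bayesian ones.
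For a prior that makes it optimal, giving up at all tallies $(a,2)$ excludes any
mass on $(\lambda,1)$. Going on at the tally $(0,1)$ then excludes any mass on
$[0,\lambda)$. So the prior must be carried by $\{\lambda,1\}$.

\subsection{Robustness and limits}

\subsubsection*{Other payoff distributions}

Suppose that risky payoffs have density $e^{\theta y-\psi(\theta)}$ with respect to
a fixed nondegenerate law on~$\RR$, where $\theta$ ranges over an open interval.
Let $p_k=\psi'(\theta_k)$ be the mean of option~$k$. It ranges over an open
interval~$M$, which we assume to contain~$\lambda$. Poisson payoffs, and Gaussian
payoffs with known variance, are examples. Strategies are now required to be
measurable.

\begin{proposition}\label{pr:exp}
In this model, let $\alpha<\lambda<\beta$ belong to~$M$, and let $\rho\in(0,1)$ be
arbitrary. If $\sigma$ is trap-free on~$M^K$, some strategy~$\sigma'$ satisfies
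$J_{\sigma'}>J_\sigma$ on $[\alpha,\beta]^K\setminus\{\crit\}$.
\end{proposition}

\subsubsection*{Giving up forever}

A trapped DM may still choose a best option infinitely often, with vanishing
frequency. Coming back to binary outcomes, we can weaken the assumption of
Theorem~\ref{th:main} accordingly, provided that we stay away from the critical
environment. No generalized prior is needed in that case.

\begin{proposition}\label{pr:forever}
Let $\Theta\subset[0,1)^K\setminus\{\crit\}$ be compact, and let $\rho\in(0,1)$ be
arbitrary. Suppose that, under~$\sigma$, we have $B_t\to+\infty$ almost surely in
every environment of $[0,1)^K$. Then some strategy~$\sigma'$ satisfies
$J_{\sigma'}>J_\sigma$ on~$\Theta$.
\end{proposition}

Both propositions are proved in~\S\ref{proof:robust}.

\subsubsection*{What we do not prove}

For $K\geq2$, we do not know whether ``trapped'' can be replaced by ``$B_t$ is
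bounded'' in Corollary~\ref{co:main}. For $K\geq3$, we do not know whether the
threshold~\eqref{eq:patient} is exact. The rival strategy in Theorem~\ref{th:main}
comes from a separation argument, and we give no lower bound on its advantage.
Finally, our proofs use both stationarity and geometric discounting.

\subsection{Conclusion}

It was known that optimal Bayesian learning produces biases. In the model studied
here, with a safe option and a patient DM, we have shown that exposure to lasting
error is shared by all undominated strategies. With one risky option, being
undominated is the same as being monotone, and the overestimation of bad outcomes
follows. These biases can thus be derived from the comparison of payoffs alone.

\appendix

\section{Technical results and proofs}
\label{sec:proofs}

We draw in advance an infinite i.i.d.\ sequence of outcomes for each risky option,
and let its $n$th trial reveal the $n$th term. The law of large numbers and the law
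of the iterated logarithm then apply to each option that is tried infinitely often.

\subsection{Proof of Lemma~\ref{le:basic}}

Convexity follows by drawing one of two strategies at the start. To
obtain~\eqref{eq:switch}, follow~$\sigma$ but, if it selects $k$ after~$h$, start
instead a strategy with payoff function~$f$. Deleting an initial safe stage divides
a payoff function by~$\rho$, which gives the last assertion.

The event $\{V_t=k\}$ involves at most $t$ outcomes of each option. If each of these
outcomes is given its own success probability, the probability of the event is affine
in each of these variables, with values in $[0,1]$. So the partial derivatives of
order~$m$ of $p\mapsto\PP_p^\sigma(V_t=k)$ are bounded by $(2t)^m$.
By~\eqref{eq:J}, $\JJ$ is bounded in~$C^2$. \qed

\subsection{Proof of Theorem~\ref{th:main}}
\label{proof:main}

Gradients and Hessians are taken at~$\crit$ unless an argument is shown. The
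letter~$C$ denotes constants that may depend on the sample path, but not on~$t$.

\subsubsection*{Step 1. Two consequences of being trap-free}

In the environment $\alpha\one$, the safe option is the only best one. So some
possible pair $(h,0)$ has $\ell_h(\alpha\one)>0$. Then $\ell_h>0$ on
$[\alpha,1)^K$ (if $\alpha=0$, the history contains no good outcome). It follows
that the continuation of~$\sigma$ from $(h,0)$ is trap-free on $[\alpha,1)^K$.
By~\eqref{eq:switch}, it suffices to find a payoff function that exceeds $J_{h,0}$
on $\Theta\setminus\{\crit\}$.

We may therefore assume that \emph{$\sigma$ starts with the safe option}. We
suppose that no element of~$\JJ$ exceeds $J_\sigma$ on $\Theta\setminus\{\crit\}$,
and we seek a contradiction.

Next, \emph{in each environment of $[\alpha,1)^K$, every risky option is almost
surely tried infinitely often}. Indeed, suppose that option~$k$ is tried at most $n$
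times with positive probability. This event depends on the outcomes of option~$k$
only through the first~$n$. So it keeps a positive probability when $p_k$ is replaced
by a number in $(\max\{\lambda,p_1,\ldots,p_K\},1)$. Option~$k$ is then the only best
one, and the DM is trapped on that event, which is excluded.

\subsubsection*{Step 2. A generalized prior}

Let $X$ be the closure of $\{(x,x/|x|):\crit+x\in\Theta,\ x\neq0\}$, a compact set.
For $f\in C^2(\Theta)$ with $f(\crit)=0$, define $Tf\in C(X)$ by
\[
Tf(x,\omega)=\int_0^1(1-s)\,\omega^{\top}\nabla^2f(\crit+sx)\,\omega\,ds .
\]
For $x\neq0$, Taylor's formula gives $Tf=(f-\nabla f\cdot x)/|x|^2$. Consider the
convex set
\[
\big\{(\nabla f,\,Tf-u): f\in\JJ-J_\sigma,\ u\in C(X),\ u>0\big\}
\subset\RR^K\times C(X).
\]
It does not contain~$0$, because $\nabla f=0$ and $Tf>0$ would give $f>0$ on
$\Theta\setminus\{\crit\}$. It has an interior point, because $\JJ$ contains the
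linear functions $x_k/(1-\rho)$, $k=0,\ldots,K$, whose gradients are the vertices of
a $K$-dimensional simplex.

By the Hahn--Banach and Riesz theorems, some nonzero pair $(c,\nu)$, made of a vector
and a finite signed measure on~$X$, is nonpositive on this set. Taking $u$ large shows
that $\nu\geq0$. Letting $u\to0$ shows that $J_\sigma$ maximizes
$\Phi(f)=c\cdot\nabla f+\int Tf\,d\nu$ over~$\JJ$.

Let $Q=\int_{\{x=0\}}\omega\omega^\top d\nu$, and let $\mu$ be the measure
$|x|^{-2}\nu$ on $\Theta\setminus\{\crit\}$. Then
\begin{equation}
\Phi(f)=c\cdot\nabla f+\tfrac12\operatorname{tr}(Q\nabla^2f)
+\int(f-\nabla f\cdot x)\,d\mu ,
\label{eq:Phi}
\end{equation}
where $Q$ is positive semidefinite, $\int|x|^2d\mu<\infty$ and $(c,Q,\mu)\neq0$.
For $C^2$ functions with $R(\crit)=1$ and $g(\crit)=0$, this gives
\begin{equation}
\Phi(Rg)=\Phi(g)+\nabla R^{\top}Q\,\nabla g+\int(R-1)g\,d\mu .
\label{eq:product}
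\end{equation}
Since $\sigma$ starts with the safe option, $J_\sigma/\rho\in\JJ$, so that
$\Phi(J_\sigma)/\rho\leq\Phi(J_\sigma)$. Hence $\Phi(J_\sigma)\leq0$, and
\begin{equation}
\Phi(f)\leq0\qquad\text{for all } f\in\JJ .
\label{eq:zero}
\end{equation}

Along a sample path with histories~$h_t$, we write
\[
R_t=\frac{\ell_{h_t}}{\ell_{h_t}(\crit)},\qquad
Z_t=\nabla R_t,\qquad
J_t=J_{h_t,V_t},\qquad
g_t^i=\frac{x_i}{1-\rho}-J_t .
\]
The function $R_t$ is a product of factors $R_{t,k}(p_k)$, and
$Z_{t,k}=a_k/\lambda-b_k/(1-\lambda)$. By~\eqref{eq:switch} and the maximality of
$\Phi(J_\sigma)$, we have, almost surely in every environment,
\begin{equation}
\Phi(R_tg_t^i)\leq0\qquad\text{for all } t\geq0 \text{ and } i=0,\ldots,K .
\label{eq:opt}
\end{equation}
By~\eqref{eq:J}, there are functions $L_{t,k}\geq0$ of~$p$ such that
\begin{equation}
J_t=\sum_{k=0}^K x_kL_{t,k},\qquad
g_t^i=\sum_{k=0}^K(x_i-x_k)L_{t,k},\qquad L_{t,V_t}\geq1 .
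\label{eq:g}
\end{equation}
The functions $g_t^i$ are bounded in $C^2$, so $|g_t^i|\leq C|x|$ and
$|\Phi(g_t^i)|\leq C$.

We shall test~\eqref{eq:opt} in three kinds of environments. We divide
$\Theta\setminus\{\crit\}$ into
\[
\Theta_-=\{\max_kp_k\leq\lambda\},\qquad
\Theta_==\{\lambda<p_1=\cdots=p_K<1\},\qquad
\Theta_1=\{\max_kp_k=1\},
\]
and the remaining set~$\Theta_+$. Note that $\mu(\Theta_1)<\infty$, and that $R_t$
vanishes on~$\Theta_1$ once every risky option has had a bad outcome.

The following remark will be used twice. On a path where the DM is not trapped, fix
$\delta\in(0,1)$ such that $B_t\geq\delta t$ for infinitely many~$t$, and call these
stages \emph{favorable}. If a best option is chosen at a favorable stage, the next
stage is favorable too. Therefore,
\begin{equation}
\parbox{0.8\textwidth}{if a best option is chosen at all large favorable stages, then
only best options are chosen from some stage on.}
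\label{eq:lock}
\end{equation}

\subsubsection*{Step 3. We have $\mu(\Theta_+)=0$}

Suppose not. Draw the environment~$p^\star$ from the probability~$\pi$ proportional to
$|x|^2\mu$, and run~$\sigma$. The posterior at stage~$t$ is
\[
\pi_t=\frac{R_t|x|^2\mu}{m_t},\qquad m_t=\int R_t|x|^2d\mu .
\]
The event that all risky options are tried infinitely often is determined by the
observations, and on it $p^\star$ is the limit of the observed frequencies. By
martingale convergence, $\pi_t$ converges weakly to the point mass at~$p^\star$,
almost surely on that event. We can thus fix a path with the following properties:
$p^\star$ lies in~$\Theta_+$ and in the support of~$\pi$, all risky options are tried
infinitely often, frequencies and posteriors converge, and the DM is not trapped.

Let $i$ be a best option, and let $\kappa>0$ be the Kullback--Leibler divergence of the
Bernoulli law with mean $p_i^\star>\lambda$ from the one with mean~$\lambda$. Since
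divergences are nonnegative, the law of large numbers gives
$\log R_t(p^\star)\geq\kappa B_t-o(t)$. Only outcomes of positive probability
under~$p^\star$ occur on the path. So, for each $\varepsilon>0$, there is a neighborhood
of~$p^\star$ on which $R_t\geq e^{-\varepsilon t}R_t(p^\star)$ for all~$t$. This
neighborhood has positive $\pi$-measure, whence
\begin{equation}
m_t\geq e^{\kappa B_t-o(t)} .
\label{eq:mass}
\end{equation}

In a fixed neighborhood of~$\crit$, we have $|\log R_t|\leq C_0t|x|$. Choose
$\varepsilon<|p^\star-\crit|$ so small that this neighborhood contains
$\{|x|\leq\varepsilon\}$ and that $C_0\varepsilon<\kappa\delta$. For
$|x|\leq\varepsilon$, we have $|R_t-1|\leq C_0t|x|e^{C_0\varepsilon t}$.
So~\eqref{eq:product} yields
\[
\Phi(R_tg_t^i)=m_t\int_{|x|>\varepsilon}\frac{g_t^i}{|x|^2}\,d\pi_t
+O\big(te^{C_0\varepsilon t}\big).
\]
The integrands, extended by zero, are uniformly bounded and equicontinuous
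at~$p^\star$. By~\eqref{eq:mass} and~\eqref{eq:g}, we get, along favorable stages,
\[
\frac{\Phi(R_tg_t^i)}{m_t}
=\frac{g_t^i(p^\star)}{|p^\star-\crit|^2}+o(1)
\geq\frac{x_i^\star-x^\star_{V_t}}{|p^\star-\crit|^2}+o(1),
\]
where $x_k^\star$ is the value of $x_k$ at~$p^\star$. By~\eqref{eq:opt}, the decision
$V_t$ is best at all large favorable stages. By~\eqref{eq:lock}, only best options are
eventually chosen. But some risky option is not best, since $p^\star\in\Theta_+$, and it
is tried infinitely often. This is a contradiction.

\subsubsection*{Step 4. All entries of $Q$ are equal}

Let $q=Q_{ii}$ be a largest diagonal entry. If $q=0$, then $Q=0$, so assume that $q>0$.
As $Q$ is positive semidefinite, $Q_{ik}\leq q$ for all~$k$. Let $I=\{k:Q_{ik}=q\}$,
and let $(e_k)$ be the standard basis of~$\RR^K$. For $k\in I$, we have
$(e_i-e_k)^\top Q(e_i-e_k)=Q_{kk}-q\leq0$, hence $Qe_k=Qe_i$. It is therefore enough to
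show that $I=\{1,\ldots,K\}$.

Suppose not. Fix $s\in(\lambda,\beta)$, and run~$\sigma$ in the environment where
$p_k=s$ for $k\in I$ and $p_k=\lambda$ for the other risky options. The best options are
those of~$I$. We fix a typical path and take $t$ large. We write $R_t=R_t'R_t''$, where
$R_t'$ collects the factors with $k\in I$.

For a risky option $k\notin I$ tried $n$ times, the law of the iterated logarithm gives
$|Z_{t,k}|\leq t^{2/3}$ and
\[
\sup R_{t,k}\leq\exp\Big(\frac{(a_k-\lambda n)^2}{\lambda(1-\lambda)n}\Big)
\leq(\log t)^3 .
\]
Here the first inequality bounds the Kullback--Leibler divergence by the chi-square
divergence. Moreover, $|\log R_{t,k}|\leq|Z_{t,k}||x_k|+Ctx_k^2$ near~$\lambda$. Using
the last estimate for $|x|\leq t^{-2/3}$ and the previous one elsewhere, we obtain
\begin{equation}
|R_t''-1|\leq t^{3/4}|x|\qquad\text{on }\Theta .
\label{eq:others}
\end{equation}

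We claim that
\begin{equation}
\int(R_t-1)g_t^i\,d\mu\geq-o(t).
\label{eq:small}
\end{equation}
For $k\in I$, the observed frequency of good outcomes exceeds $s'=(\lambda+s)/2$, so that
$R_{t,k}$ is increasing on $[\alpha,s']$. By Step~3, three sets have to be examined.
\begin{itemize}
\item On $\Theta_-$, we have $1-Ct|x|\leq R_t'\leq1$. Hence
$|R_t-1|\leq t^{3/4}|x|+\min\{1,Ct|x|\}$ by~\eqref{eq:others}. The contribution of
$\Theta_-$ is $o(t)$, because $\int\min\{1/t,C|x|\}\,|x|\,d\mu\to0$ by dominated
convergence.
\item On $\Theta_=$, we have $g_t^i\geq0$. Where $p_1\leq s'$, we have $R_t'\geq1$, hence
$R_t-1\geq-t^{3/4}|x|$. The rest of $\Theta_=$ has finite measure, and $R_t-1\geq-1$
there. The contribution of $\Theta_=$ is at least $-Ct^{3/4}$.
\item On $\Theta_1$, we have $R_t=0$, and the contribution is bounded.
\end{itemize}
This proves~\eqref{eq:small}.

Now let $t$ be a large favorable stage, and suppose that $V_t\notin I$. Set $Q_{i0}=0$.
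By~\eqref{eq:g},
\[
e_i^\top Q\,\nabla g_t^i=\sum_{k=0}^K(q-Q_{ik})L_{t,k}(\crit)
\geq\min_{k\in\{0,\ldots,K\}\setminus I}(q-Q_{ik})>0 .
\]
Furthermore,
\[
QZ_t=\Big(\sum_{k\in I}Z_{t,k}\Big)Qe_i+o(t),\qquad
\sum_{k\in I}Z_{t,k}=\frac{s-\lambda}{\lambda(1-\lambda)}\,B_t+o(t).
\]
Thus $Z_t^\top Q\,\nabla g_t^i\geq t/C$. With~\eqref{eq:product}
and~\eqref{eq:small}, this contradicts~\eqref{eq:opt}. So $V_t\in I$ at all large
favorable stages. By~\eqref{eq:lock}, the risky options outside~$I$ are tried finitely
often, which contradicts Step~1. We conclude that $Q=q\one\one^\top$.

\subsubsection*{Step 5. The functional $\Phi$ gives no weight to losses}

Run $\sigma$ in the environment $\alpha\one$, and fix a typical path. Each function
$\log R_{t,k}$ is concave and vanishes at~$\lambda$. By Step~1 and the law of large
numbers, its value at~$\alpha$ tends to $+\infty$. By concavity, $Z_{t,k}\to-\infty$ and,
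for large~$t$,
\[
1\leq R_t\to+\infty\ \text{ on }\Theta_-,\qquad
1\geq R_t\to0\ \text{ on }\Theta_=,\qquad
R_t=0\ \text{ on }\Theta_1,
\]
where the limits are pointwise.

Fix a risky option~$k$, and let $t\to\infty$ along the stages where $V_t=k$.
By~\eqref{eq:g}, we have $J_t\leq x_k\leq0$ on~$\Theta_-$, $J_t\geq x_k>0$
on~$\Theta_=$, and $\one\cdot\nabla J_t\geq1$. Inequality~\eqref{eq:opt} with $i=0$,
together with~\eqref{eq:product}, gives
\[
0\leq\Phi(R_tJ_t)\leq C+q\,\one\cdot Z_t
-\int_{\Theta_-}(R_t-1)|x_k|\,d\mu-\int_{\Theta_=}(1-R_t)x_k\,d\mu .
\]
The last three terms are nonpositive, so each of them is bounded. Hence $q=0$. By Fatou's
lemma, $\mu(\Theta_-\cap\{x_k<0\})=0$ and $\int_{\Theta_=}x_k\,d\mu<\infty$. As $k$ is
arbitrary, $\mu(\Theta_-)=0$ and $\int|x|\,d\mu<\infty$. With $c'=c-\int x\,d\mu$,
formula~\eqref{eq:Phi} becomes
\begin{equation}
\Phi(f)=c'\cdot\nabla f+\int_{\Theta_=\cup\Theta_1}f\,d\mu,
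\qquad(c',\mu)\neq0 .
\label{eq:final}
\end{equation}

Set $c_0'=0$, and let $i$ maximize $c_i'$ over $\{0,\ldots,K\}$. Along the same stages,
dominated convergence, \eqref{eq:opt} and~\eqref{eq:g} give
\[
0\geq\Phi(R_tg_t^i)=c'\cdot\nabla g_t^i+o(1)\geq c_i'-c_k'+o(1).
\]
Therefore $c_1'=\cdots=c_K'\geq0$.

\subsubsection*{Step 6. Conclusion}

Consider the strategy that puts the risky options in a uniformly random order, starts with
the first one, and moves cyclically to the next one after each bad outcome. Let $f$ be its
payoff function. As the safe option is never used, $c'\cdot\nabla f=c_1'/(1-\rho)$, and
$f>0$ on~$\Theta_=$.

The set $\Theta_1$ is empty unless $\beta=1$. In an environment of~$\Theta_1$, fix an
option that never fails. The number~$m$ of options that precede it is uniform on
$\{0,\ldots,K-1\}$. At most $m$ bad outcomes ever occur, so the discounted sum of payoffs
is at least $\rho^m/(1-\rho)$. By~\eqref{eq:patient},
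\[
(1-\rho)f\geq\frac1K\sum_{m=0}^{K-1}\rho^m-\lambda>0\qquad\text{on }\Theta_1 .
\]
So $\Phi(f)>0$ by~\eqref{eq:final}. This contradicts~\eqref{eq:zero}, and the theorem is
proved. \qed

\subsection{Proofs of Propositions~\ref{pr:exp} and~\ref{pr:forever}}
\label{proof:robust}

\begin{proof}[Proof of Proposition~\ref{pr:exp}]
We follow~\S\ref{proof:main} with $\Theta=[\alpha,\beta]^K$, with $\Theta_1$ empty and
with $\Theta_==\{\lambda<p_1=\cdots=p_K\}$. Let $R_t$ be the likelihood ratio with respect
to~$\crit$. If option~$k$ has been tried $n_k$ times with total payoff~$S_k$, then
\begin{equation}
(\log R_{t,k})'(p_k)=\frac{S_k-n_kp_k}{v(p_k)},
\label{eq:score}
\end{equation}
where the variance~$v$ is smooth and positive on~$M$. Differentiating
$\PP_p^\sigma(V_t=k)=\EE_{\crit}^\sigma[R_t(p);V_t=k]$ bounds its derivatives of order at
most two by $C(1+t)^2$. So $\JJ$ is bounded in $C^2(\Theta)$. All risky options are tried
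infinitely often, as in Step~1, because the outcome laws are equivalent and $M$ is open.

Single histories may now have probability zero, so we do not reduce to a safe first
decision. If the conclusion fails, Step~2 applied to~$\sigma$ itself gives a
functional~\eqref{eq:Phi} that is maximized by~$J_\sigma$. Fix $t$ and~$i$, and let $A$ be
the event $\{\Phi(R_tg_t^i)>0\}$. On~$A$, switch to option~$i$ forever from stage~$t$. By
Fubini's theorem, this increases $\Phi(J_\sigma)$ by
$\rho^t\EE_{\crit}^\sigma[\Phi(R_tg_t^i);A]$. So $A$ is negligible under~$\crit$, hence
in every environment, and~\eqref{eq:opt} holds.

Steps 3--5 do not use~\eqref{eq:zero}, and the estimates they need follow
from~\eqref{eq:score}. Indeed, on a typical path, $\log R_t$ is $Ct$-Lipschitz
on~$\Theta$, and $R_{t,k}$ increases up to the sample mean. With
$\Delta_k=|S_k-n_k\lambda|$, integrating~\eqref{eq:score} gives
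\[
-C\Delta_k|x_k|-Cn_kx_k^2\leq\log R_{t,k}\leq C\Delta_k|x_k|-n_kx_k^2/C .
\]
With the law of the iterated logarithm, this yields~\eqref{eq:others}. The constant
$\lambda(1-\lambda)$ becomes $v(\lambda)$, the divergence~$\kappa$ is that of the family,
and the concavity in Step~5 holds in the increasing variable~$\theta_k$. We thus
reach~\eqref{eq:final} with $c_1'=\cdots=c_K'\geq0$. As $R_t>0$, it follows that
$\Phi(R_tx_1)>0$ on every path.

Since $\sigma$ is trap-free at $\alpha\one$, the event $\{V_t=0\}$ has positive
probability for some~$t$. On this event, \eqref{eq:opt} with $i=1$ gives
$\Phi(R_tJ_t)>0$. Deleting the safe stage~$t$ on this event replaces $J_t$ by $J_t/\rho$,
and so increases $\Phi(J_\sigma)$. This contradicts maximality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:forever}]
Step~1, with $\alpha=0$, works under the present assumption. So we may assume that $\sigma$
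starts with the safe option, and all risky options are tried infinitely often. If the
conclusion fails, we separate $\JJ-J_\sigma$ from the open cone of positive functions in
$C(\Theta)$. We obtain a probability~$\mu$ on~$\Theta$ such that $J_\sigma$ maximizes
$\Phi(f)=\int f\,d\mu$. Then~\eqref{eq:zero} and~\eqref{eq:opt} hold.

Draw $p^\star$ from~$\mu$. As in Step~3, the posterior converges to the point mass
at~$p^\star$, so that
\[
0\geq\frac{\Phi(R_tg_t^i)}{\int R_t\,d\mu}=g_t^i(p^\star)+o(1).
\]
Taking for~$i$ a best option, we see that only best options are eventually chosen. Hence
all risky options are best, $\mu$-almost surely. Since $\crit\notin\Theta$, we get $x_1>0$
almost everywhere, which contradicts~\eqref{eq:zero}.
\end{proof}

\subsection{Discounted weights of tallies}

For a tally~$s$, let $\ell_s$ be the common likelihood of the histories~$h$ with that tally,
and let $y_k(s)$ be the sum of $\rho^{|h|}w(h,k)$ over these histories. Then
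$L_k=\sum_sy_k(s)\ell_s$. Splitting histories according to their last stage gives the
balance equation
\begin{equation}
(1-\rho)y_0(s)+\sum_{k=1}^Ky_k(s)
=1_{\{s=0\}}+\rho\sum_{k=1}^K\big(y_k(s-\mathtt G_k)+y_k(s-\mathtt B_k)\big).
\label{eq:balance}
\end{equation}
Here $s-\mathtt G_k$ and $s-\mathtt B_k$ have one good, respectively bad, outcome of
option~$k$ fewer than~$s$, and terms with a negative count are zero.

We shall take limits of the series $\sum_sy_k(s)\ell_s$ at vertices of the cube, after
dividing by a monomial. If $p_k$ and $1-p_k$ are replaced in~$\ell_h$ by two nonnegative
numbers with sum at most $1+\eta$, the histories of length~$t$ contribute at most
$\rho^t(1+\eta)^t$. Choosing $\eta>0$ with $\rho(1+\eta)<1$ justifies these limits term by
term. Expansions at the boundary are a known way of proving admissibility in binomial
models, see~\cite{Jo}.

\subsection{Proof of Theorem~\ref{th:one}}
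\label{proof:one}

\emph{A strategy that is not monotone is dominated.}
Let $(h,0)$ and $(h',1)$ be possible, the tally of~$h$ being the better one. Write
$f=J_{h',1}=(p-\lambda)L$, where $L\geq1$. By Lemma~\ref{le:basic},
\[
J_{h,0}+(1-\rho)f=\rho\,(J_{h,0}/\rho)+(1-\rho)f\in\JJ .
\]
Apply~\eqref{eq:switch} at $(h,0)$ with this function, and at $(h',1)$ with the zero
function. We find that $J_\sigma+c\,\ell_hf$ and $J_\sigma-c'\ell_{h'}f$ belong to~$\JJ$,
for some $c,c'>0$. A suitable convex combination of these two functions is
\[
J_\sigma+c''\Big(\frac{\ell_h(p)}{\ell_h(\lambda)}
-\frac{\ell_{h'}(p)}{\ell_{h'}(\lambda)}\Big)(p-\lambda)L(p),\qquad c''>0 .
\]
The ratio $\ell_h/\ell_{h'}$ is strictly increasing on $(0,1)$. So the added term is
nonnegative on $[0,1]$ and positive on $(0,1)\setminus\{\lambda\}$.

\medskip\noindent
\emph{A monotone strategy is undominated.}
Let $\sigma$ be monotone, and suppose that $\sigma'$ dominates it. Let $d_k=y_k'-y_k$ be the
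differences of their weights. Then $d_1\neq0$ and
\[
(p-\lambda)\sum_{a,b}d_1(a,b)\,p^a(1-p)^b\geq0\qquad\text{on }[0,1].
\]
Let $a_0$ and $b_0$ be the smallest first and the smallest second coordinates of the points
where $d_1\neq0$. Divide by $p^{a_0}$ and let $p\to0$. Similarly, divide by $(1-p)^{b_0}$
and let $p\to1$. We get
\[
\sum_bd_1(a_0,b)\leq0,\qquad\sum_ad_1(a,b_0)\geq0 .
\]
Each of these sums has a nonzero term. Thus $d_1(a_0,b_1)<0$ for some $b_1\geq b_0$, and
hence $y_1(a_0,b_1)>0$. Likewise, there is a smallest $a_1\geq a_0$ such that
$d_1(a_1,b_0)>0$. By~\eqref{eq:balance},
\[
(1-\rho)d_0(a_1,b_0)+d_1(a_1,b_0)=\rho\,d_1(a_1-1,b_0)\leq0 ,
\]
so that $y_0(a_1,b_0)>0$. The tallies $(a_1,b_0)$ and $(a_0,b_1)$ are distinct, since $d_1$
has opposite signs there. So $\sigma$ can avoid at a tally that is better than one at which
it can experiment. This contradicts monotonicity.

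\medskip\noindent
\emph{Deterministic functions of the tally.}
Monotonicity implies euphorism. Conversely, consider a euphoric strategy of this kind that
can experiment at $(a',b')$, and let $(a,b)$ be a better tally. On its way to $(a',b')$, or
at that tally, it experiments at some $(a'',b)$ with $a''\leq a'$. By euphorism, it
experiments at $(a,b)$ after $a-a''$ further good outcomes. So it never avoids at $(a,b)$.
\qed

\subsection{Proof of Corollary~\ref{co:bias}}
\label{proof:bias}

By Theorem~\ref{th:one}, $\sigma$ is monotone. Let $(a,b)$ be a tally at which it can avoid.
If it can also experiment there, a bad outcome leads to $(a,b+1)$, where it stops for good.
Otherwise it stops for good at $(a,b)$, which is not $(0,0)$ because experimenting is
possible. In both cases, $\PP_p^\sigma(1\leq\tau<\infty)>0$.

For a reachable tally, let $u(a,b)$ be the probability of never experimenting again, given
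that this tally is reached. It does not depend on $p\in(0,1)$. By induction on $a+b$, the
law of the final tally is unchanged if the DM simply stops with probability $u(a,b)$ on
reaching $(a,b)$.

Run this rule for two values of~$p$, with the same uniform variables for the outcomes and
for the stopping decisions. By monotonicity, the run with the larger~$p$ cannot stop first.
So $F_j(p)=\PP_p^\sigma(1\leq\tau\leq j)$ is nonincreasing in~$p$, since the probability
that $\tau=0$ does not depend on~$p$.

Let $m$ be the first index such that $F_m>0$. Then $F_m(p)$ is a positive multiple of
\[
\sum_{a=0}^m\binom ma p^a(1-p)^{m-a}u(a,m-a).
\]
By monotonicity, $a\mapsto u(a,m-a)$ is nonincreasing and vanishes at $a=m$. As it is not
identically zero, $F_m'(p)<0$.

Differentiating $p^a(1-p)^b$ multiplies it by $\big((a+b)(1-p)-b\big)/\big(p(1-p)\big)$.
For $n>m$, we deduce that
\begin{align*}
\EE_p^\sigma\big[\widehat q-(1-p);\,1\leq\tau\leq n\big]
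&=-p(1-p)\,\frac{d}{dp}\,\EE_p^\sigma\big[1/\tau;\,1\leq\tau\leq n\big]\\
&=-p(1-p)\Big(\sum_{j=1}^{n-1}\frac{F_j'(p)}{j(j+1)}+\frac{F_n'(p)}{n}\Big)
\geq-p(1-p)\,\frac{F_m'(p)}{m(m+1)} .
\end{align*}
The last quantity is positive and does not depend on~$n$. We let $n\to\infty$. \qed

\subsection{Proof of Proposition~\ref{pr:sharp}}
\label{proof:sharp}

We modify the least failures rule of Kelly~\cite{Ke}. Let $\Lambda=\lambda/(1-\lambda)$. Fix
integers $(z_b)_{b\geq0}$ with $|z_{b+1}-z_b|\leq C$, which vanish infinitely often and
satisfy $\limsup z_b/b=\Lambda$ and $\liminf z_b/b=-\Lambda$. A bounded modification of
$\Lambda b\sin\log(1+b)$ will do.

The strategy~$\sigma$ proceeds in rounds. Round~$b$ begins when each option has had $b$ bad
outcomes.
\begin{itemize}
\item If $a_1-a_2=z_b$ and $\max\{a_1,a_2\}<\Lambda b$, the DM first waits, that is, chooses
the safe option for $2^b$ stages.
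\item The DM then plays one risky option until it fails, and the other one until it fails.
Option~1 comes first if and only if $a_1-a_2\geq z_b$ at the beginning of the round.
\end{itemize}

\emph{The strategy is trap-free.}
If some $p_k=1$, an option that never fails is eventually played forever. Otherwise, the
first $b$ rounds contain $O(b)$ risky stages, of which at least $b$ go to each option. If
$\max_kp_k>\lambda$, there are finitely many waits. If $\max_kp_k=\lambda$, waiting stages
are best choices. In both cases, the DM is not trapped.

If $\max_kp_k<\lambda$, then $\max\{a_1,a_2\}<\Lambda b$ for large~$b$. A wait is longer than
all earlier waits together, so it suffices to show that infinitely many rounds begin with
$a_1-a_2=z_b$. This is clear if $p=(0,0)$. Suppose that $p_1>0$, the case $p_2>0$ being
symmetric. Let $Y_b$ be the value of $a_1-a_2-z_{b+1}$ at the beginning of round~$b$. Since
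$(a_1-a_2)/b$ has a limit in $(-\Lambda,\Lambda)$, we have $Y_b\leq0<Y_{b+1}$ infinitely
often. Given a past with $Y_b=-y\leq0$, the probability that $Y_{b+1}>0$ is at most
$p_1^{y-C}$. Given the same past, round $b+1$ begins with $a_1-a_2=z_{b+1}$ with probability
at least $p_1^y(1-p_1)(1-p_2)$. The ratio of these two bounds is constant, so L\'evy's
conditional Borel--Cantelli lemma gives the claim.

\medskip
\emph{The strategy is undominated.}
Give each tally~$s$ the two ranks
\[
r_1(s)=(b_1,\,a_2+z_{b_1}),\qquad r_2(s)=(b_2,\,a_1),
\]
ordered lexicographically. Ranks form a well-ordered set and never decrease along a history.
When the two ranks differ, $\sigma$ chooses the option of smaller rank. When they are equal,
it waits or chooses option~1.

Suppose that $\sigma'$ dominates~$\sigma$, and let $d_k=y_k'-y_k$. Let $r=(b,m)$ be the
smallest value of $\min\{r_1,r_2\}$ on the tallies where $(d_0,d_1,d_2)\neq0$. As
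$L_0+L_1+L_2$ is the same for all strategies,
\[
0\leq J_{\sigma'}-J_\sigma
=-\sum_s\ell_s\,\big((p_1-p_2)d_2(s)+(p_1-\lambda)d_0(s)\big).
\]
Divide by $(1-p_1)^b$ and let $p_1\to1$. Then divide by $p_2^{m-z_b}$ and let $p_2\to0$.
Together with the symmetric computation, this gives
\begin{equation}
\sum_{r_1(s)=r}\big(d_2(s)+(1-\lambda)d_0(s)\big)\leq0,\qquad
\sum_{r_2(s)=r}\big(d_1(s)+(1-\lambda)d_0(s)\big)\leq0 .
\label{eq:corners}
\end{equation}

At most one tally~$s^\star$ has $r_1=r_2=r$. At every other tally in~\eqref{eq:corners}, the
differences that appear are nonnegative, because the corresponding weights of~$\sigma$ are
zero. If $s^\star$ exists, each of its predecessors has a rank smaller than~$r$.
So~\eqref{eq:balance} gives $(1-\rho)d_0+d_1+d_2=0$ at~$s^\star$, and we also have
$d_2(s^\star)\geq0$.

Define $\gamma$ by $(1+\gamma)(1-\lambda)=1-\rho$. Our assumption means that $\gamma>1$.
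Multiply the first inequality in~\eqref{eq:corners} by~$\gamma$ and add the second. The
tally~$s^\star$ contributes $(\gamma-1)d_2(s^\star)\geq0$. Hence $d_2(s^\star)=0$, and all the
differences that appear at the other tallies vanish. The two inequalities are then
equalities, which gives $d_0(s^\star)=d_1(s^\star)=0$.

At each remaining tally with $\min\{r_1,r_2\}=r$, two of the three differences are now known
to be zero. By~\eqref{eq:balance} and induction on the number of outcomes, so is the third.
This contradicts the choice of~$r$.

When the safe option is not available, we omit the waits. The strategy is then trap-free,
since each risky option has positive frequency unless one that never fails is played forever.
The proof that it is undominated applies with $d_0=0$ and $\gamma=2$. \qed

\end{document}
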